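# A Short Proof of Threshold Equilibrium in Global Games with Noisy Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the global game of Mahdavifar, Beirami, Touri, and Shamma, in which $n\ge2$ agents with linear payoffs and a flat prior observe a fundamental in Gaussian noise and send their observations to all other agents over Gaussian channels. Their main theorem gives, for sufficiently large noise, a symmetric threshold equilibrium whose threshold function is continuous and can be approximated uniformly. We give a short, self-contained proof that covers all positive noise variances. It bounds the expected gain from the risky action above and below, and shows that a translation comparing the two bounds shrinks by a fixed factor in each round of best responses. The equilibrium is unique among all equilibria, up to a null set of ties. The result also disproves those authors' conjecture that such an equilibrium fails to exist for some noise variances.

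## I. Introduction

In a coordination problem with incomplete information, an agent has to estimate both the state of the world and what the other agents have learned about it. Global games, introduced by Carlsson and van Damme [1], model this by giving each agent a noisy signal of a fundamental $\theta$. In the standard binary-action setting, an agent takes the risky action when her estimate of $\theta$ is below a cutoff. Applications to currency attacks and other coordination problems are surveyed in [2].

Communication makes each agent's information a vector, and it correlates these vectors even when $\theta$ is known. Dahleh et al. [3] studied agents who observe some signals in common. Mahdavifar, Beirami, Touri, and Shamma [4], extending [5], [6], studied agents who exchange signals through noisy channels. They showed that cutoffs on the estimate of $\theta$ never form an equilibrium. Their main theorem is that an equilibrium with a nonlinear threshold function exists when the noise is large enough.

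The proof in [4] solves for one coordinate of the decision boundary and obtains a functional equation in which the unknown is composed with itself. One estimate shows that a class of Lipschitz functions is invariant, and a second shows that the equation defines a contraction on that class. A separate argument converts the fixed point into an equilibrium. Both estimates need large noise.

We iterate the expected gain itself, so the boundary is never parametrized and a fixed point is an equilibrium by definition. For the model of [4], our contributions are the following.

- We prove the main theorem of [4] from four elementary properties of the gain and one short induction. No fixed point theorem is used.
- The proof holds for all positive noise variances. It gives a geometric bound on the uniform approximation error, and uniqueness up to ties among all equilibria, symmetric or not.
- The same tools give the other two main results of [4] in a paragraph each.

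The ingredients have well-known precedents. Iterating best responses from the two extremes is the method of Milgrom and Roberts [7]. Van Zandt and Vives [8] used it to construct greatest and least monotone equilibria of Bayesian games, including games with multidimensional types. That method alone does not make the two limits coincide or the convergence uniform. Comparing extremal strategies by a translation is the uniqueness argument of Frankel, Morris, and Pauzner [9], and Mathevet [10] showed that best responses contract in a class of global games with scalar signals. What we add is a quantitative translation argument for the vector signals of [4], which gives existence, approximation, and uniqueness together.

Section II describes the game, Section III states the results, and Section IV proves them. Section V evaluates the error bound in two examples, and Section VI concludes. The Appendix contains the one posterior computation that is needed.

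## II. Problem Setup

There are $n\ge2$ agents. Agent $i$ chooses the safe action $\alpha_i=0$ or the risky action $\alpha_i=1$, and receives
$$\alpha_i\Big(\sum_{k=1}^n\alpha_k-\theta\Big).$$

**Assumption 1.** The fundamental $\theta$ has the flat prior on $\mathbb R$. Agent $i$ observes
$$y_i=\big(x_i,(y_{li})_{l\ne i}\big)\in\mathbb R^n,\qquad x_i=\theta+\xi_i,\qquad y_{li}=x_l+\zeta_{li}.$$
The noises $\xi_i\sim\mathcal N(0,\sigma^2)$ and $\zeta_{li}\sim\mathcal N(0,\tau^2)$ are independent of each other and of $\theta$, and $\sigma,\tau>0$.

As in [4], conditional laws are given by Bayes' formula with a constant prior density. Messages are listed in order of their senders.

*Policies and equilibrium:* A policy is a measurable map $s_i:\mathbb R^n\to\{0,1\}$. Against a profile $s$, the *gain* of agent $i$ from the risky action is
$$G_i(u)=1-E[\theta\mid y_i=u]+\sum_{k\ne i}E[s_k(y_k)\mid y_i=u].\tag{1}$$
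The profile is a *(Bayesian Nash) equilibrium* if, for every $i$, we have $s_i=1$ where $G_i>0$ and $s_i=0$ where $G_i<0$.

*Threshold functions:* A Borel function $f:\mathbb R^n\to\mathbb R$ defines the policy $1_{f\ge0}$. When all other agents use this policy, the gain of agent $i$ is
$$B_if(u)=1-E[\theta\mid y_i=u]+\sum_{k\ne i}P\big(f(y_k)\ge0\mid y_i=u\big).\tag{2}$$
Call $f$ *symmetric* if it is invariant under permutations of its last $n-1$ arguments. Relabeling the agents preserves the model and only reorders the messages. Hence, for symmetric $f$, the function $B_if$ is symmetric and does not depend on $i$. We then write it as $Bf$.

*Notation:* Monotonicity on $\mathbb R^n$ is meant in each coordinate, and $\mathbf 1=(1,\dots,1)$. Put
$$\kappa=\frac{\sigma^2}{\sigma^2+\tau^2},\qquad \rho=\tau\sqrt\kappa,\qquad K=1+\frac{(n-1)\sqrt n}{\rho},\qquad q=1-\frac1K\in(0,1),$$
and
$$m(u)=\frac{u_1+\kappa(u_2+\dots+u_n)}{1+(n-1)\kappa}.$$
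Thus $m$ is a weighted average with positive weights. Lemma 4 shows that it is the posterior mean of $\theta$.

## III. Main Results

All statements concern the game of Section II, with arbitrary $n\ge2$ and $\sigma,\tau>0$. The three theorems are numbered as their counterparts in [4].

### A. Cutoffs on the Posterior Mean

**Theorem 1.** *No profile of the form $s_i=1_{m\le t_i}$, with $t_1,\dots,t_n\in\mathbb R$, is an equilibrium.*

### B. Existence and Uniqueness of a Threshold Equilibrium

The next statement is the criterion that [4] uses to recognize an equilibrium.

**Theorem 2.** *Let $f$ be continuous and strictly decreasing, and suppose that $f$ and $B_if$ have the same zeros for every $i$. Then it is an equilibrium for all agents to use $1_{f\ge0}$.*

The main theorem follows. Its proof uses neither Theorem 1 nor Theorem 2.

**Theorem 3.** *There is a continuous, symmetric, strictly decreasing function $h:\mathbb R^n\to\mathbb R$ with the following properties.*

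1. *$Bh=h$, and it is an equilibrium for all agents to use $1_{h\ge0}$.*
2. *For every symmetric Borel function $f$ and every $j\ge0$,*
$$\sup_{u\in\mathbb R^n}\big|B^{j+1}f(u)-h(u)\big|\le(n-1)Kq^{j}.\tag{3}$$
3. *In every equilibrium, each agent's policy equals $1_{h\ge0}$ outside the Lebesgue-null set $\{h=0\}$.*

In [4, Theorems 3, 9, and 10], existence, uniform approximation, and uniqueness within a Lipschitz class are obtained under a condition $w_n<\tau$, where $w_n$ depends on $n$ and $\tau/\sigma$. Theorem 3 needs no such condition. It therefore refutes the conjecture in [4, Section III-B] that the equilibrium does not exist for all $\sigma,\tau>0$.

## IV. Proofs

We first record what one agent believes about another. A matrix is *stochastic* if its entries are nonnegative and each row sums to one.

**Lemma 4.** *Given $y_i=u$, the mean of $\theta$ is $m(u)$. For $k\ne i$, the vector $y_k$ is distributed as $A_{ik}u+W_{ik}$, where $A_{ik}$ is stochastic and $W_{ik}$ is centered Gaussian with covariance at least $\rho^2I$. Neither $A_{ik}$ nor the law of $W_{ik}$ depends on $u$.*

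The proof is in the Appendix. By the lemma, (2) becomes
$$B_if(u)=1-m(u)+\sum_{k\ne i}P\big(f(A_{ik}u+W_{ik})\ge0\big).\tag{4}$$

**Lemma 5.** *Let $f,g:\mathbb R^n\to\mathbb R$ be Borel functions.*

- *(a) $1-m\le B_if\le n-m$. If $f\le g$, then $B_if\le B_ig$.*
- *(b) If $f$ is nonincreasing, then so is $B_if+m$. In particular, $B_if$ is strictly decreasing.*
- *(c) If $f(u+\delta\mathbf 1)\le g(u)$ for all $u$, then $B_if(u+\delta\mathbf 1)\le B_ig(u)-\delta$ for all $u$.*
- *(d) $|B_if(u)-B_if(u')|\le K\|u-u'\|_\infty$ for all $u,u'$.*

*Proof.* Part (a) is immediate from (4). Part (b) holds because $A_{ik}$ has nonnegative entries and $m$ has positive weights. Part (c) holds because $A_{ik}\mathbf 1=\mathbf 1$ and $m(u+\delta\mathbf 1)=m(u)+\delta$.

For (d), let $W\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\rho^2I$, and let $p(\mu)=P(f(\mu+W)\ge0)$. Differentiating the Gaussian density in a direction $v$ and applying the Cauchy–Schwarz inequality gives
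$$|\partial_vp(\mu)|\le E\big|v^{\mathsf T}\Sigma^{-1}W\big|\le\sqrt{v^{\mathsf T}\Sigma^{-1}v}\le\frac{\sqrt n}{\rho}\|v\|_\infty .$$
Stochastic matrices do not increase $\|\cdot\|_\infty$, so each of the $n-1$ probabilities in (4) is $(\sqrt n/\rho)$-Lipschitz in $u$. The function $m$ is $1$-Lipschitz. Adding the constants gives $K$. ∎

### A. Proof of Theorem 1

Suppose that the profile is an equilibrium, and fix $i$. By Lemma 4,
$$G_i(u)=1-m(u)+\sum_{k\ne i}P\big(m(A_{ik}u)+m(W_{ik})\le t_k\big),$$
where each $m(W_{ik})$ is a nondegenerate Gaussian variable. This function is continuous, nonnegative on $\{m\le t_i\}$, and nonpositive on $\{m>t_i\}$. It therefore vanishes on $\{m=t_i\}$.

Take $v=(-(n-1)\kappa,1,\dots,1)$, so that $m(v)=0$. By (8) in the Appendix, one message coordinate of $A_{ik}v$ equals $-(n-1)\kappa$, and all other coordinates equal $\kappa$. Hence
$$m(A_{ik}v)=\frac{\kappa(1-\kappa)}{1+(n-1)\kappa}>0 .$$
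So $G_i(t_i\mathbf 1+rv)$ is strictly decreasing in $r$, although this line lies in $\{m=t_i\}$. This is a contradiction. ∎

### B. Proof of Theorem 2

Consider any line parallel to the first coordinate axis. By Lemma 5(a), (b), and (d), the function $B_if$ decreases continuously and strictly from $+\infty$ to $-\infty$ along it, and so has exactly one zero there. The strictly decreasing function $f$ has the same zero. Both functions are positive before that point and negative after it, so $1_{f\ge0}$ is a best response. ∎

### C. Proof of Theorem 3

Define lower and upper bounds by
$$h_0^-=1-m,\qquad h_0^+=n-m,\qquad h_{j+1}^\pm=Bh_j^\pm .$$
By Lemma 5 and induction, these functions are symmetric, strictly decreasing, $K$-Lipschitz, and nested:
$$h_j^-\le h_{j+1}^-\le h_{j+1}^+\le h_j^+ .$$

*The gap closes.* Put $\delta_j=(n-1)q^j$. We claim that
$$h_j^+(u+\delta_j\mathbf 1)\le h_j^-(u)\qquad\text{for all }u.\tag{5}$$
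For $j=0$ the two sides are equal. Suppose that (5) holds for $j$. Since $\delta_j-\delta_{j+1}=\delta_j/K$, Lemma 5(d) and then Lemma 5(c) give
$$h_{j+1}^+(u+\delta_{j+1}\mathbf 1)\ \le\ h_{j+1}^+(u+\delta_j\mathbf 1)+\delta_j\ \le\ h_{j+1}^-(u).$$
This proves (5). Since $h_j^+$ is $K$-Lipschitz, it follows that
$$0\le h_j^+-h_j^-\le K\delta_j .\tag{6}$$

*Existence.* By (6), the two nested sequences converge uniformly to one function $h$, which is continuous, symmetric, and nonincreasing. Applying $B$ to $h_j^-\le h\le h_j^+$ gives $h_{j+1}^-\le Bh\le h_{j+1}^+$ for every $j$. Hence $Bh=h$, and $h$ is strictly decreasing by Lemma 5(b). When the others use $1_{h\ge0}$, an agent's gain is $h$ itself, so $1_{h\ge0}$ is a best response.

*Approximation.* For symmetric Borel $f$, Lemma 5(a) gives $h_0^-\le Bf\le h_0^+$, and then $h_j^-\le B^{j+1}f\le h_j^+$ by induction. The function $h$ lies between the same bounds, so (3) follows from (6).

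*Uniqueness.* Let $s$ be any equilibrium, with gains $G_1,\dots,G_n$. By (1), all of them lie between $h_0^-$ and $h_0^+$. If all lie between $h_j^-$ and $h_j^+$, the equilibrium condition gives
$$1_{h_j^->0}\le s_k\le1_{h_j^+\ge0}\qquad\text{for every }k.$$
The zero set of a strictly decreasing continuous function is null by Fubini's theorem, and $y_k$ has a density given $y_i$. Substituting in (1) therefore gives $h_{j+1}^-\le G_i\le h_{j+1}^+$ for every $i$. In the limit $G_i=h$, which determines $s_i$ outside the null set $\{h=0\}$. ∎

The proof is complete. Two remarks compare its output with that of [4].

**Remark 1 (the decision boundary).** In [4], the threshold function is normalized as $\psi(w)-z$, where $u=(w,z)$ and $z$ is one of the messages. Uniform approximation also holds in this form. Let $b=\kappa/(1+(n-1)\kappa)$ be the weight of $z$ in $m$. Since $h+m$ and $h_j^++m$ are nonincreasing, $h(w,\cdot)$ and $h_j^+(w,\cdot)$ decrease at rate at least $b$. They thus have unique zeros $\psi(w)$ and $\psi_j(w)$, and
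$$b\,|\psi_j(w)-\psi(w)|\le|h(w,\psi_j(w))|\le K\delta_j .$$
Likewise $b\,|\psi(w')-\psi(w)|\le|h(w,\psi(w'))|\le K\|w-w'\|_\infty$, so $\psi$ is continuous. It is strictly decreasing because $h$ is.

**Remark 2 (the rate).** The contraction factor $v_n$ in [4, Section IV-C] is, by its definition, at least $(n-1)/(b\tau)$. Since $1/b=1/\kappa+n-1\ge2\sqrt{(n-1)/\kappa}\ge\sqrt{n/\kappa}$, we have $v_n\ge K-1>q$. So the geometric ratio in (3) is always smaller than the one guaranteed in [4].

## V. Numerical Examples

We evaluate the bound (3) for $\sigma=1$ and $\tau=3$, parameters used in [4, Section V]. The figures below come from the formula and not from simulation.

| $n$ | $K$ | $q$ | $j$ at which the bound falls below $10^{-3}$ |
|---|---|---|---|
| 2 | 2.491 | 0.599 | 16 |
| 3 | 4.651 | 0.785 | 38 |

Both cases lie outside the sufficient condition of [4]. In the second, [4] reports that its iteration does not converge. That iteration differs from ours and we make no claim about it, but Theorem 3 shows that its failure does not reflect the absence of an equilibrium.

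## VI. Conclusion

In the Gaussian model of [4], with linear payoffs and a flat prior, a threshold equilibrium exists and is unique up to ties for all positive noise variances. The proof rests on one observation. Shifting all observations by $\delta$ shifts an agent's beliefs about the others by $\delta$, and also raises her expected cost by $\delta$. The extra cost shortens the translation between the upper and lower bounds in every round. The noise level affects only the speed of this process. The flat prior is used for the exact translation property, and other priors are not treated here.

## Appendix

*Proof of Lemma 4.* Write $\phi_a$ for the density of $\mathcal N(0,a)$. Given $y_i=u$, the density of $(\theta,(x_l)_{l\ne i})$ is proportional to
$$\phi_{\sigma^2}(x_i-\theta)\prod_{l\ne i}\phi_{\sigma^2}(x_l-\theta)\,\phi_{\tau^2}(y_{li}-x_l).$$
Completing the square in $x_l$ turns the $l$th factor of the product into
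$$\phi_{\sigma^2+\tau^2}(y_{li}-\theta)\,\phi_{\rho^2}\big(x_l-(1-\kappa)\theta-\kappa y_{li}\big).$$
Completing the square in $\theta$ then shows that, given $y_i=u$,
$$\theta=m(u)+\varepsilon_0,\qquad x_l=(1-\kappa)\theta+\kappa y_{li}+\varepsilon_l\quad(l\ne i).\tag{7}$$
Here $\varepsilon_0\sim\mathcal N\big(0,\sigma^2/(1+(n-1)\kappa)\big)$ and the $\varepsilon_l\sim\mathcal N(0,\rho^2)$ are independent.

Fix $k\ne i$. The noises $\zeta_{lk}$ do not enter $y_i$, so they keep their law and are independent of the variables in (7). Thus $y_k$ is Gaussian with covariance independent of $u$, and its coordinates have means
$$\begin{aligned}
E[x_k\mid y_i=u]&=(1-\kappa)m(u)+\kappa y_{ki},\\
E[y_{lk}\mid y_i=u]&=(1-\kappa)m(u)+\kappa y_{li}\qquad(l\ne i,k),\\
E[y_{ik}\mid y_i=u]&=x_i .
\end{aligned}\tag{8}$$
Each mean is a fixed convex combination of the coordinates of $u$. These combinations are the rows of $A_{ik}$.

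Finally, each coordinate of $y_k$ contains an independent noise term that appears in no other coordinate: $\varepsilon_k$ for $x_k$, and $\zeta_{lk}$ for $y_{lk}$. These terms have variances $\rho^2$ and $\tau^2\ge\rho^2$, so the covariance of $y_k$ is at least $\rho^2I$. ∎
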